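# The rate of ergodic, primal convergence in dual subgradient schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Larsson, Patriksson and Strömberg showed that averages of the subproblem solutions in a dual subgradient scheme approach the solution set of a convex program. The general error estimate for such schemes is of order $t^{-1/2}$ after $t$ iterations. We show that the unmodified scheme is asymptotically much faster on two large classes of programs. Take harmonic step lengths whose constant exceeds a problem-dependent threshold, and average with a delayed start or with increasing weights. The distance to the solution set is then $O(1/t)$. This holds for every feasible linear or convex quadratic program over a polytope, and for a wider class of linearly constrained programs, with no uniqueness, strict complementarity or Slater assumption. It also holds for every convex program with semialgebraic (more generally, o-minimal) data on a compact set, for almost all feasible perturbations of the right-hand side and the linear cost. The order $1/t$ cannot be improved.

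Without structural assumptions the result fails. For delayed averages and step lengths of order $t^{-\rho}$, $1/2<\rho\le 1$, the best exponent for the error in objective value and feasibility that is valid for all convex programs and almost all right-hand sides is $\min\{\rho,1-\rho/2\}\le 2/3$. We apply the results to traffic equilibrium assignment under road pricing.

**Key words.** convex programming – Lagrangean relaxation – subgradient optimization – ergodic convergence – rate of convergence – degeneracy – o-minimal structures – road pricing

## 1. Introduction

A dual subgradient scheme solves one Lagrangean subproblem per iteration and stores very little. Its subproblem solutions need not converge, but suitable averages of them do. This was shown for linear programs by Shor [24] and by Sherali and Choi [23], and for convex programs by Larsson, Patriksson and Strömberg [16].

The theorems in [16] give no rate. Yet the case for averaging rests on speed: it replaces a master problem only if the averages become accurate reasonably soon. In the experiments of [16], harmonic step lengths with a delayed start of the averaging worked very well. Gustavsson, Patriksson and Strömberg [14] obtained good results with increasing weights. The usual worst-case estimate, however, guarantees only a logarithmic rate for harmonic step lengths. In this paper we determine the asymptotic rate of these schemes.

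### 1.1. Rates of primal convergence in Lagrangean dual schemes

Earlier estimates are of four main types.

*Approach 1 (Summing the basic subgradient inequality).* This bounds the objective error and the infeasibility of the average for any convex program with a dual solution (Nedić and Ozdaglar [20], Nesterov [21]). The best order obtained is $t^{-1/2}$. It gives no bound on the distance to the solution set. □

*Approach 2 (Assuming curvature).* A strongly convex objective makes the dual function smooth, and the order $1/t$ follows (Necoara and Patrascu [19], Yu and Neely [28]). In that case the subproblem solutions converge without averaging. For a strongly concave dual function the duality gap is $O(1/t)$ (Bach [2], Grimmer and Li [13]). For the related Frank–Wolfe method with predetermined steps over a polytope, objective errors $O(1/t^2)$ are known under conditions of strict complementarity type (Bach [3], Wirth et al. [27]). □

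*Approach 3 (Assuming growth at a unique multiplier).* Supittayapornpong, Huang and Neely [25] use constant step lengths and delayed averages. They reach accuracy $\varepsilon$ in $O(\varepsilon^{-1})$ iterations if the dual function falls off linearly from its unique maximizer, and in $O(\varepsilon^{-3/2})$ iterations if it falls off quadratically. This is the earlier work closest to ours. □

*Approach 4 (Following an active manifold).* Typical semialgebraic problems have a smooth manifold of nondifferentiability through the solution (Bolte et al. [6], Drusvyatskiy et al. [11]). Subgradient iterates follow a perturbed gradient method on this manifold (Davis et al. [8], Bianchi et al. [4]; see also Chzhen and Schechtman [7]). This theory concerns the iterates themselves, not the recovery of primal solutions. □

### 1.2. Motivation and outline

The dual function of a nonlinear program usually has a kink in some directions and is smooth in others. In network models it may also have many maximizers. For the first difficulty Approach 3 gives the order $t^{-2/3}$, and it excludes the second.

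We prove three theorems.

- Theorem 1 gives the order $1/t$, in distance, for *every* program in a class that contains the linear and convex quadratic programs over polytopes. Degeneracy of any kind is allowed.
- Theorem 2 gives the same order for *almost every* perturbation of a program with o-minimal data. This covers nonsmooth constraints and semidefinite programs over compact sets.
- Theorem 3 shows that for arbitrary convex programs the exponent $2/3$ cannot be exceeded by delayed averages, even for almost every right-hand side.

The order $1/t$ requires harmonic step lengths with a large enough constant. With step lengths of order $t^{-\rho}$, $1/2<\rho<1$, Theorems 1 and 2 give the order $t^{-\rho}$ for any constant. All estimates are asymptotic, and they concern the classical scheme. Methods with inner iterations or master problems can be faster (e.g., Davis and Jiang [9]).

The main new tool is Proposition 1. It constructs a norm in which the distance to the dual solution set contracts until it is of the order of the step length. The usual Euclidean estimate stops at the square root of the step length.

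Section 2 states the scheme and two lemmas. Section 3 contains the theorems, Section 4 treats the traffic model of [16], and Section 5 concludes.

## 2. Preliminaries

Let $X\subset\mathbb R^n$ be convex and compact, and let $f$ and the components of $h=(h_1,\dots,h_m)$ be convex and continuous on $X$. We consider the program

$$f^*=\min\{f(x)\mid h(x)\le 0,\ x\in X\},\tag{1}$$

which is assumed feasible, with solution set $X^*$. The symbols $\|\cdot\|$ and dist refer to the Euclidean norm. We fix $G\ge1$ with $\|h\|\le G$ on $X$, and put

$$\operatorname{err}(x)=|f(x)-f^*|+\|[h(x)]_+\|.$$

### 2.1. Lagrangean duality

Let $\mathcal L(x,u)=f(x)+u^Th(x)$. Let $\theta(u)$ be the minimum of $\mathcal L(\cdot,u)$ over $X$, and $X(u)$ the set of minimizers. Since $X$ is compact, $\sup_{u\ge0}\theta(u)=f^*$. We work with the convex function

$$\phi=f^*-\theta .$$

It is nonnegative on $\mathbb R^m_+$, and its zeros there form the dual solution set $U^*$. If $x\in X(u)$, then $-h(x)\in\partial\phi(u)$. With $\mathcal I(u)=\{i\mid u_i>0\}$, every $u\in U^*$ satisfies

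$$X^*=\{x\in X(u)\mid h(x)\le0,\ h_i(x)=0\text{ for }i\in\mathcal I(u)\}.\tag{2}$$

### 2.2. The dual subgradient scheme

From any $u^0\ge0$, the scheme computes

$$x^t\in X(u^t),\qquad u^{t+1}=[u^t+\alpha_th(x^t)]_+,\qquad t=0,1,\dots\tag{3}$$

The choice of $x^t$ is arbitrary. The step lengths may be chosen adaptively, subject to

$$\mu(t+\beta)^{-\rho}\le\alpha_t\le M(t+\beta)^{-\rho},\qquad 0<\mu\le M,\quad\beta>0,\quad \tfrac12<\rho\le1.\tag{4}$$

The case $\rho=1$ is the rule (20) of [16]. Since $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, the iterates converge to some $u^\infty\in U^*$ whenever $U^*\neq\emptyset$ (see, e.g., [1]).

We call the step lengths *$\mu_0$-admissible* if they satisfy (4) with either $\rho<1$ or $\mu>\mu_0$. Constants in $O(\cdot)$ may depend on the program and on the run, but not on $t$.

**Lemma 1 (A recursion).** *Let $a_t\ge0$ satisfy*

$$a_{t+1}\le\max\{(1-\lambda\alpha_t)a_t+C\alpha_t^2,\ C\alpha_t\}$$

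*for large $t$, where $\lambda,C>0$. If the step lengths are $(1/\lambda)$-admissible, then $a_t=O(t^{-\rho})$. The same conclusion holds under (4) alone if $a_t\to0$ and $a_{t+1}\le\max\{a_t-\gamma\alpha_t,\,C\alpha_t\}$ for large $t$, where $\gamma>0$.*

*Proof.* Let $\omega_t=(t+\beta)^{-\rho}$, so that $\omega_{t+1}\ge\omega_t(1-\rho/(t+\beta))$. There is a $\delta>0$ such that, for large $t$, we have $\lambda\alpha_t\le1$ and $\lambda\mu\omega_t-\rho/(t+\beta)\ge\delta\omega_t$. If $a_t\le K\omega_t$, then

$$(1-\lambda\alpha_t)a_t+C\alpha_t^2\le K\omega_{t+1}-(K\delta-CM^2)\omega_t^2 .$$

For large $K$, both this number and $C\alpha_t$ are at most $K\omega_{t+1}$, and induction applies. In the second case $\gamma\ge\lambda a_t$ eventually, for any $\lambda$, so the first case applies. □

### 2.3. Two ergodic sequences

The first sequence uses proportional weights and a delayed start, as proposed in [16, Remark 1]:

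$$\bar x^t=\sum_{s=\lfloor t/2\rfloor}^{t-1}\alpha_sx^s\Big/\sum_{s=\lfloor t/2\rfloor}^{t-1}\alpha_s.\tag{5}$$

The second is the rule of [14], with a fixed $k\ge0$:

$$\hat x^t=\sum_{s=0}^{t-1}(s+1)^kx^s\Big/\sum_{s=0}^{t-1}(s+1)^k.\tag{6}$$

*Whenever (6) is used, we assume that $\mu=M$.* We write $\tilde x^t=\sum_sw_sx^s$ for either sequence. We put $\varepsilon_t=t^{-\rho}$, except that $\varepsilon_t=t^{-1}\log t$ for (6) with $k=0$ and $\rho=1$.

**Lemma 2 (Averaged constraint values).** *Suppose that $\|u^t-u^\infty\|=O(t^{1-2\rho})$, and let $\tilde h^t=\sum_sw_sh(x^s)$. Then*

$$\sum_sw_s(s+1)^{-\rho}=O(\varepsilon_t),\qquad\|[\tilde h^t]_+\|=O(\varepsilon_t),\qquad \tilde h_i^t=O(\varepsilon_t)\ \text{ for } i\in\mathcal I(u^\infty).$$

*Proof.* The first estimate follows by direct summation. By (3), $h_i(x^s)\le(u_i^{s+1}-u_i^s)/\alpha_s$. For $i\in\mathcal I(u^\infty)$, equality holds for all but finitely many $s$, and those have total weight $O(1/t)$. It therefore suffices to bound

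$$\sum_{s=0}^{t-1}q_s(u^{s+1}-u^s)=\sum_{s=0}^{t}(q_{s-1}-q_s)(u^s-u^\infty),$$

where $q_s=w_s/\alpha_s$ and $q_{-1}=q_t=0$.

For (5) only two differences are nonzero, and each is $O(t^{\rho-1})$. The sum is thus $O(t^{-\rho})$. For (6) the term $s=t$ is again $O(t^{-\rho})$, while $|q_{s-1}-q_s|=O(t^{-k-1}(s+1)^{k+\rho-1})$ for $s<t$. These terms contribute $O\big(t^{-k-1}\sum_{s<t}(s+1)^{k-\rho}\big)=O(\varepsilon_t)$. □

*Remark 1 (Equal weights need regular step lengths).* Theorem 2 of [16] is stated for $\mu\le M$, but it can fail when $\mu<M$. Take $X=[-1,1]$, $f(x)=-x$ and $h(x)=x$, so that $X^*=\{0\}$. Let $x^t=1$ and $\alpha_t=\mu/(t+\beta)$ if $u^t\le1$. Otherwise let $x^t=-1$ and $\alpha_t=M/(t+\beta)$. Lemma 1 gives $u^t-1=O(1/t)$, so $\sum_{s<t}(s+\beta)(u^{s+1}-u^s)=O(\log t)$. The terms of this sum eventually equal $\mu$ or $-M$. Hence the equally weighted averages tend to $(M-\mu)/(M+\mu)$. □

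## 3. Rates of ergodic primal convergence

### 3.1. Linearly constrained programs with arbitrary degeneracy

The following class is modelled on one used by Luo and Tseng [18] for descent methods.

**Assumption 1 (Polyhedral and curved parts).** *The set $X$ is a polytope, $h(x)=Ax-b$, and $f(x)=f_1(x)+\psi(Ex)$. Here $f_1$ is convex and piecewise linear, $E$ is a matrix, and $\psi$ is convex. For some $x^*\in X^*$, with $y^*=Ex^*$, there are a vector $\zeta$ and numbers $0<\ell\le\ell'$ such that*

$$\ell\|y-y^*\|^2\le\psi(y)-\psi(y^*)-\zeta^T(y-y^*)\le\ell'\|y-y^*\|^2,\qquad y\in EX.\tag{7}$$

Condition (7) holds if $\psi$ is twice continuously differentiable near $y^*$ with a positive definite Hessian. Taking $E=0$ gives all linear programs over polytopes. These include the convexifications solved by Lagrangean relaxation of bounded integer linear programs. Taking $\psi=\|\cdot\|^2$ gives all convex quadratic objectives.

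**Theorem 1 (The rate for every program of this class).** *Under Assumption 1 there is a $\mu_0\ge0$, depending only on the program, such that every run of (3) with $\mu_0$-admissible step lengths satisfies*

$$\operatorname{dist}(u^t,U^*)=O(t^{-\rho}),\qquad\|u^t-u^\infty\|=O(t^{1-2\rho}),$$

$$\operatorname{dist}(\tilde x^t,X^*)+\operatorname{err}(\tilde x^t)=O(\varepsilon_t).$$

*If $E=0$, one may take $\mu_0=0$.*

We move the affine part in (7) into $f_1$, so that $\zeta=0$ and $\psi(y^*)=0$. Let $X_0=\{x\in X\mid Ex=y^*\}$. Define $\theta_0$, $X_0(u)$ and $\phi_0=f^*-\theta_0$ by restricting the subproblem to $X_0$. The function $\phi_0$ is a maximum of finitely many affine functions, with gradients of norm at most $G$. We first show that it models $\phi$ accurately near $U^*$.

**Lemma 3 (A polyhedral model of the dual function).** *Under Assumption 1, $U^*$ is nonempty, and there are $\lambda,\kappa,r_0>0$ such that the following hold for $u\ge0$.*

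(a) *$0\le\phi_0(u)\le\phi(u)$.*

(b) *If $\operatorname{dist}(u,U^*)\le r_0$, then $\phi(u)\ge\lambda\operatorname{dist}(u,U^*)^2$.*

(c) *For each $x\in X(u)$ there is an $x'\in X_0(u)$ such that $\|x-x'\|$ and $\|h(x)-h(x')\|$ are at most $\kappa\operatorname{dist}(u,U^*)$.*

(d) *For $p\in U^*$ and $R>0$, the function $\phi-\phi_0$ has Lipschitz constant $\kappa R$ on $\{u\ge0\mid\|u-p\|\le R\}$.*

*If $E=0$, then $\lambda$ may be taken arbitrarily large.*

*Proof.* Part (a) holds because $x^*\in X_0\subseteq X$ and $x^*$ is feasible.

Choose $K>0$ with $K\ge\ell'\operatorname{diam}(EX)^2$. For $x\in X$ and $s\in[0,1]$,

$$f(x^*+s(x-x^*))\le(1-s)f^*+sf_1(x)+Ks^2.\tag{8}$$

Letting $s\to0$ shows that $x^*$ also solves (1) with the objective $f_1$. Let $\theta_1\le\theta$ be the dual function of that program. By linear programming duality, $\theta_1$ attains its maximum $f^*$ over $\mathbb R^m_+$ on a nonempty polyhedron $U_1$. Hoffman's error bound [15] gives a $\gamma>0$ with $f^*-\theta_1(u)\ge\gamma\operatorname{dist}(u,U_1)$ for $u\ge0$. Apply (8) to a point $x$ attaining $\theta_1(u)$, and use $u^Th(x^*)\le0$. This gives

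$$\phi(u)\ge s\gamma\operatorname{dist}(u,U_1)-Ks^2,\qquad s\in[0,1].$$

Hence $U^*=U_1$, and (b) holds with $\lambda=\gamma^2/(4K)$ and $r_0=2K/\gamma$. If $E=0$, then $K$ may be arbitrarily small.

For $y\in EX$, let $W(u,y)$ and $S(u,y)$ be the value and the solution set of

$$\min\{f_1(x)+u^Th(x)\mid x\in X,\ Ex=y\}.$$

With an epigraph variable this is a linear program, in which $u$ enters the cost and $y$ the right-hand side. The solution set of a linear program is Lipschitz continuous in the right-hand side, with a constant depending only on the constraint matrix [22, Theorem 10.5]. So $S(u,y)$ and $S(u,y^*)=X_0(u)$ are within Hausdorff distance $\kappa_1\|y-y^*\|$, with $\kappa_1$ independent of $u$.

Let $p\in U^*$. At almost every point $u'$ of the segment from $p$ to $u$, the derivative of $W(\cdot,y)$ along $u-p$ equals $(u-p)^Th(x)$ for any $x\in S(u',y)$. Moreover, $W(p,y)\ge\theta_1(p)=f^*\ge W(p,y^*)$. Integration along the segment gives

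$$W(u,y^*)-W(u,y)\le\kappa_1\|A\|\,\|u-p\|\,\|y-y^*\|.$$

Now let $x\in X(u)$ and $y=Ex$. Then $x\in S(u,y)$ and $W(u,y)+\psi(y)\le W(u,y^*)$. By (7), $\ell\|y-y^*\|\le\kappa_1\|A\|\,\|u-p\|$, which proves (c).

Along almost all of any segment, the derivative of $\phi-\phi_0$ is given by $h(x')-h(x)$, with $x$ and $x'$ as in (c). This proves (d). □

Next we flatten the Euclidean ball near the subspaces along which pieces of $\phi_0$ are constant. The idea is related to the perceptron boundedness theorem of Block and Levin [5] and to the invariant regions of Tresser [26]. Those results give boundedness for piecewise constant steps. We need a contraction in the presence of a curved term.

**Lemma 4 (A flattened norm).** *Let $\mathcal D\subset\mathbb R^m$ be finite and contain the coordinate unit vectors. Let $0<\epsilon\le1/2$ and $Q>0$. Let $L$ range over the orthogonal complements of subsets of $\mathcal D$, and let $P_L$ be the orthogonal projection onto $L$. There are numbers $\epsilon=\eta_0>\dots>\eta_m>0$ such that the norm*

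$$N(z)=\max_L\frac{\|P_Lz\|}{\sqrt{1-\eta_{\dim L}^2}}$$

*satisfies $\|z\|\le N(z)\le(1+\epsilon)\|z\|$ and has the following property. If $z\ne0$, $L$ attains the maximum, $a=P_Lz$ and $\eta=\eta_{\dim L}$, then $\|z-a\|\le\eta\|z\|$, and every $d\in\mathcal D$ satisfies*

$$d^Ta=0\qquad\text{or}\qquad|d^Ta|\ge Q\eta\|z\|.\tag{9}$$

*Proof.* Let $\chi$ be the least nonzero value of $\|P_Ld\|$ over all $L$ and $d\in\mathcal D$. Define $\eta_j>0$ recursively by $\chi^2(\eta_{j-1}^2-\eta_j^2)=Q^2\eta_j^2$. The bounds on $N$ hold because $L=\mathbb R^m$ is allowed and $(1-\epsilon^2)^{-1/2}\le1+\epsilon$.

Let $L$ attain the maximum, and let $j=\dim L$. From $N(z)\ge\|z\|$ we get $\|a\|^2\ge(1-\eta_j^2)\|z\|^2$, that is, $\|z-a\|\le\eta_j\|z\|$.

If $P_Ld=0$, then $d^Ta=0$. Otherwise $L'=L\cap d^\perp$ has dimension $j-1$. Comparing $L$ with $L'$ in the maximum gives

$$\frac{(d^Ta)^2}{\|P_Ld\|^2}=\|a\|^2-\|P_{L'}z\|^2\ge\frac{\eta_{j-1}^2-\eta_j^2}{1-\eta_j^2}\|a\|^2\ge(\eta_{j-1}^2-\eta_j^2)\|z\|^2 .$$

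This proves (9). □

**Proposition 1 (Contraction down to the step length).** *Let Assumption 1 hold, with $\lambda$ and $\kappa$ as in Lemma 3. There are a norm $N$ with $\|\cdot\|\le N\le2\|\cdot\|$ and constants $C,\delta>0$ with the following properties. Let $u\ge0$, $x\in X(u)$, $\alpha>0$ and $u^+=[u+\alpha h(x)]_+$. Let $p\in U^*$ satisfy $N(u-p)\ge C\alpha$. Then*

$$N(u^+-p)\le N(u-p)+2\kappa\alpha\operatorname{dist}(u,U^*).\tag{10}$$

*If, in addition, $p$ minimizes $N(u-\cdot)$ over $U^*$ and $N(u-p)\le\delta$, then*

$$N(u^+-p)\le(1-\lambda\alpha/6)\,N(u-p).\tag{11}$$

*Proof.* Let $\mathcal D$ consist of the coordinate unit vectors and the gradients of the affine pieces of $\phi_0$. Apply Lemma 4 with $Q=10G$ and $\epsilon=\min\{1/24,\lambda/(720\kappa)\}$. Put

$$C=2G(1+1/\eta_m),\qquad\delta=\tfrac12\min\{r_0,\eta_m/\lambda\}.$$

Write $g=-h(x)$, $z=u-p$, $z^+=u^+-p$ and $R=\|z^+\|$. Since $\|z^+-z\|\le\alpha G$, the choice of $C$ gives $\alpha G\le\eta_mR$ and $R\le2N(z)$. Let $L$, $a$ and $\eta$ be given by Lemma 4 *at the new point* $z^+$. Then

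$$u=p+a+v,\qquad0<\|a\|\le R,\qquad\|v\|\le2\eta R,$$

and each $d^Ta$, $d\in\mathcal D$, is zero or has modulus at least $10G\eta R$.

*Step 1: the projection.* We have $z^+=z-\alpha g+\nu$, where $\nu\ge0$, and $\nu_i>0$ only if $u_i^+=0$. For such $i$ we have $z_i^+\le0$, so $a_i\le\eta R$, and (9) forces $a_i\le0$. Hence $\|a\|^2=a^Tz^+\le a^Tz-\alpha g^Ta$, and so

$$\|P_Lz^+\|\le\|P_Lz\|-\alpha\,g^Ta/\|a\|.\tag{12}$$

*Step 2: proof of (10).* If $d$ is the gradient of a piece of $\phi_0$ active at $u$, then $d^T(a+v)\ge\phi_0(u)-\phi_0(p)\ge0$. Thus $d^Ta\ge-2G\eta R$, and (9) forces $d^Ta\ge0$. By Lemma 3(c), $g$ is within $\kappa\operatorname{dist}(u,U^*)$ of a convex combination of such gradients. So $g^Ta\ge-\kappa\|a\|\operatorname{dist}(u,U^*)$. Dividing (12) by $\sqrt{1-\eta^2}$ gives (10).

*Step 3: descent along $a$.* Under the additional hypotheses we claim that

$$g^Ta\ge\lambda R^2/5.\tag{13}$$

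Put $p_1=p+a/4$ and $p_2=p+a/2$. The four points $p_1$, $p_2$, $p_1+v$, $p_2+v$ are within distance $R$ of $p$. They are also nonnegative. Indeed, if $a_i=0$, their $i$th coordinates equal $p_i$ or $u_i$. Otherwise $|a_i|\ge5\|v\|$, and their $i$th coordinates are at least $p_i$ when $a_i>0$, and at least $u_i$ when $a_i<0$. (In this paragraph the index $i$ denotes a coordinate.)

Suppose first that $\phi_0(p_2)>0$, and let $d$ be the gradient of a piece active at $p_2$. Since $\phi_0(p)=0$, we have $d^Ta>0$, and so $d^Ta\ge10G\eta R$. Consequently

$$g^T(a+v)\ge\phi(u)\ge\phi_0(u)\ge d^T(a/2+v)\ge3G\eta R.$$

Thus $g^Ta\ge G\eta R\ge\eta_mR\ge\lambda R^2$, because $R\le2\delta$.

Suppose next that $\phi_0(p_2)=0$. Then also $\phi_0(p_1)=0$. By the choice of $p$,

$$\operatorname{dist}(u,U^*)\ge\frac{N(z)}{1+\epsilon}\ge\frac{1-\epsilon}{1+\epsilon}R\ge(1-2\epsilon)R.$$

Hence $\operatorname{dist}(p_2,U^*)\ge(1/2-4\epsilon)R\ge R/3$, and Lemma 3(b) gives $\phi(p_2)\ge\lambda R^2/9$. By convexity, $\phi(p_1)\le\phi(p_2)/2$. The function $q=\phi-\phi_0$ therefore satisfies $q(p_2)-q(p_1)\ge\lambda R^2/18$. By Lemma 3(d),

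$$q(p_2+v)-q(p_1+v)\ge\lambda R^2/18-4\kappa\epsilon R^2\ge\lambda R^2/20.$$

Let $d$ be the gradient of a piece of $\phi_0$ active at $p_1+v$. Then $d^T(a/4+v)\ge\phi_0(p_1+v)\ge0$, so $d^Ta\ge-8G\eta R$, and (9) forces $d^Ta\ge0$. It follows that $\phi_0(p_2+v)\ge\phi_0(p_1+v)$, whence

$$\phi(p_2+v)-\phi(p_1+v)\ge\lambda R^2/20 .$$

The convex function $s\mapsto\phi(p+sa+v)$ thus has mean slope at least $\lambda R^2/5$ on $[1/4,1/2]$. It has the subgradient $g^Ta$ at $s=1$. This proves (13).

*Step 4: proof of (11).* By (12) and (13), $N(z^+)\le N(z)-\lambda\alpha R/5$. Finally, $N(z)\le(1+\epsilon)^2R\le6R/5$. □

*Proof of Theorem 1.* Let $V_t=\min_{p\in U^*}N(u^t-p)$, which tends to zero. A step changes $N(u^t-p)$ by at most $2G\alpha_t$. With $C'=C+2G$, the estimate (11) therefore gives

$$V_{t+1}\le\max\{(1-\lambda\alpha_t/6)V_t,\ C'\alpha_t\}$$

for large $t$. By Lemma 1, $V_t=O(t^{-\rho})$ with $\mu_0=6/\lambda$. If $E=0$, we may choose $\lambda>6/\mu$ for any given $\mu$.

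Let $p$ attain $V_t$. By (10), for all $s\ge t$,

$$N(u^{s+1}-p)\le\max\{N(u^s-p),\,C'\alpha_s\}+2\kappa\alpha_sV_s.$$

Hence

$$N(u^\infty-p)\le V_t+C'\sup_{s\ge t}\alpha_s+2\kappa\sum_{s\ge t}\alpha_sV_s=O(t^{1-2\rho}).$$

This proves the two dual estimates.

We have $\theta_0(u^\infty)=\theta(u^\infty)$. Together with Lemma 3(c), this shows that $X(u^\infty)$ equals the polytope $X_0(u^\infty)$. A vertex that is not optimal in the restricted subproblem at $u^\infty$ is not optimal at nearby multipliers either. So $X_0(u^s)\subseteq X_0(u^\infty)$ for large $s$, and Lemma 3(c) gives $\operatorname{dist}(x^s,X(u^\infty))=O(s^{-\rho})$.

By convexity and Lemma 2, $\operatorname{dist}(\tilde x^t,X(u^\infty))=O(\varepsilon_t)$. Since $h(\tilde x^t)=\tilde h^t$, Lemma 2 also shows that $\tilde x^t$ violates the other linear conditions in (2), for $u=u^\infty$, by $O(\varepsilon_t)$. Hoffman's bound gives $\operatorname{dist}(\tilde x^t,X^*)=O(\varepsilon_t)$. The bound on $\operatorname{err}(\tilde x^t)$ follows from (7), because $X^*\subseteq X_0$ and $f_1$ and $h$ are Lipschitz continuous. □

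### 3.2. Nonlinear programs with typical right-hand sides and costs

We now allow nonlinear constraints and curved sets $X$. We embed (1) in the family

$$f(x)=f^0(x)+c^Tx,\qquad h(x)=h^0(x)-b.\tag{14}$$

The right-hand sides $b$ for which the program is feasible form a convex set. Slater's condition holds in its interior, so $U^*\neq\emptyset$ for almost every feasible $b$.

**Assumption 2 (Tame data).** *The set $X$ and the graphs of $f^0$ and $h^0$ are definable in an o-minimal structure on the real field.*

This holds for semialgebraic data, and for data that also involve exponentials, logarithms and real powers.

**Theorem 2 (The rate for almost every tame program).** *Let Assumption 2 hold.*

(i) *Let $c=0$. For almost every feasible $b$, the dual solution $u^*$ is unique, and there is a $\mu_0$ such that every run of (3) with $\mu_0$-admissible step lengths satisfies*

$$\|u^t-u^*\|=O(t^{-\rho}),\qquad\operatorname{err}(\tilde x^t)=O(\varepsilon_t).$$

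(ii) *For almost every $(b,c)$ with $b$ feasible, the same conclusions hold, the primal solution $x^*$ is unique, and $\|\tilde x^t-x^*\|=O(\varepsilon_t)$.*

We use the following facts from van den Dries and Miller [10]. Sets described by first-order formulas in definable data are definable, and hence measurable. A definable subset with empty interior in a definable manifold has smaller dimension than the manifold. Definable maps do not increase dimension.

We also use the theorem of Loi [17] on Verdier stratifications. For every $r$, a definable set can be partitioned into finitely many definable $C^r$ manifolds (strata), compatibly with finitely many given definable sets, so that the following holds. Each point of a stratum $Y$ has a neighbourhood and a constant $C$ such that

$$\operatorname{dist}(\tau,T_zZ)\le C\|y-z\|\,\|\tau\|,\qquad\tau\in T_yY,\tag{15}$$

for every stratum $Z$ and all $y\in Y$ and $z\in Z$ in that neighbourhood. Here $T$ denotes the tangent space, and we take $r\ge2$.

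Parts (a)–(c) of the next lemma, and their use for the dual iterates, follow the ideas of [4, 6, 8, 11]. Part (d) is the link to primal recovery. It says that the oscillation of the subproblem solutions is, up to a small error, a fixed linear function of their constraint values.

**Lemma 5 (Typical local structure).** *Let Assumption 2 hold. For almost every $(b,c)$ with $b$ feasible, the dual solution $u^*$ is unique and lies on a $C^3$ manifold $\mathcal M\subseteq\{u\ge0\mid\mathcal I(u)=\mathcal I(u^*)\}$ on which $\phi$ is $C^3$. Moreover, there are $\gamma,\lambda,C>0$ with the following properties. Let $u\ge0$ be near $u^*$, let $x\in X(u)$, let $v$ be the point of $\mathcal M$ nearest to $u$, and let $P_v$ be the orthogonal projection onto $T_v\mathcal M$. Then*

(a) *$\phi(u)\ge\phi(v)+\gamma\|u-v\|$;*

(b) *$\|P_vh(x)+\nabla_{\mathcal M}\phi(v)\|\le C\|u-v\|$;*

(c) *$\nabla_{\mathcal M}\phi(v)^T(v-u^*)\ge\lambda\|v-u^*\|^2$;*

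(d) *$\|x-x^*-Jh(x)\|\le C\|u-u^*\|$, for a fixed $x^*\in X^*$ and a fixed matrix $J$ whose columns vanish outside $\mathcal I(u^*)$.*

*For $c=0$, all statements except (d) hold for almost every feasible $b$.*

*Proof.* The function

$$\Theta(u,c)=\max_{x\in X}\{-f^0(x)-c^Tx-u^Th^0(x)\}$$

is convex, Lipschitz continuous and definable. Up to a constant, $\phi(u)=\Theta(u,c)+b^Tu$.

Stratify the graph of $\Theta$ over $\mathbb R^m_+\times\mathbb R^n$, with $r=m+3$, so that $\mathcal I(u)$ is constant on each stratum. A Lipschitz graph has no vertical tangent vector. The strata therefore project onto $C^r$ manifolds $\mathcal S$ on which $\Theta$ is $C^r$. If $\zeta\in\partial\Theta(z)$, then $(\zeta,-1)$ is normal to the stratum through $(z,\Theta(z))$. So (15) gives, locally,

$$|\zeta^T\tau-D(\Theta|_{\mathcal S})(y)\,\tau|\le C\|y-z\|\,\|\tau\|\tag{16}$$

for $y\in\mathcal S$, $\tau\in T_y\mathcal S$, $z\in\mathbb R^m_+\times\mathbb R^n$ and $\zeta\in\partial\Theta(z)$.

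By Sard's theorem, almost every $c$ is a regular value of the projection $(u,c)\mapsto c$ on every $\mathcal S$. Fix such a $c$. Each nonempty slice $\mathcal M=\{u\mid(u,c)\in\mathcal S\}$ is then a manifold.

Let $\Lambda$ be the set of pairs $(u,b)$ such that $u\in\mathcal M$ is a critical point of $\Theta(u,c)+b^Tu$ on $\mathcal M$. For fixed $u$, these $b$ form a translate of the normal space. Hence $\Lambda$ is a definable manifold of dimension $m$. Let $\Gamma\subseteq\Lambda$ consist of the pairs for which $u$ is a minimizer over $\mathbb R^m_+$.

For each slice we discard two sets of right-hand sides. The first is the set of critical values of $(u,b)\mapsto b$ on $\Lambda$, which is null by Sard's theorem. The second is the image under this map of $\Gamma\setminus\operatorname{int}_\Lambda\Gamma$, which has dimension less than $m$. The discarded pairs $(b,c)$ form a definable set, and it is null by Fubini's theorem.

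Take a remaining $b$ that satisfies Slater's condition. Let $u^*\in U^*$, and let $\mathcal M$ be the slice containing it.

(a) Let $v\in\mathcal M$ be near $u^*$, and let $\nu$ be normal to $\mathcal M$ at $v$, with $\|\nu\|\le\gamma$ for a small $\gamma$. The pair $(v,\,b-\nabla_{\mathcal M}\phi(v)-\nu)$ belongs to $\Lambda$ and is near $(u^*,b)$. It therefore belongs to $\Gamma$. This means that

$$\phi(u)\ge\phi(v)+(\nabla_{\mathcal M}\phi(v)+\nu)^T(u-v),\qquad u\ge0.$$

When $v$ is nearest to $u$, the vector $u-v$ is normal. Choosing $\nu$ in its direction gives (a).

(b) Apply (16) with $y=(v,c)$, $z=(u,c)$, $\zeta=-(h^0(x),x)$ and $\tau=(\xi,0)$, where $\xi\in T_v\mathcal M$.

(c) The Hessian of $\phi|_{\mathcal M}$ at the minimizer $u^*$ is positive semidefinite. A nonzero vector $\xi$ in its kernel would make $(\xi,0)$ tangent to $\Lambda$, so that $b$ would be a critical value. The Hessian is thus positive definite, and Taylor's formula gives (c). Together with (a), this shows that $u^*$ is an isolated minimizer. By convexity it is unique.

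(d) Since $c$ is a regular value, for each unit vector $e_j\in\mathbb R^n$ there is a tangent vector $(\xi^j,e_j)$ to $\mathcal S$ at $(u^*,c)$. The vector $\xi^j$ vanishes outside $\mathcal I(u^*)$. Fix $x^*\in X^*$; then $(\xi^j)^Th(x^*)=0$ by (2). Apply (16) with $y=(u^*,c)$ and this tangent vector, first to $x\in X(u)$ and then to $x^*\in X(u^*)$. Subtracting gives

$$x_j-x_j^*+(\xi^j)^Th(x)=O(\|u-u^*\|).$$

Let $J$ have the rows $-(\xi^j)^T$.

For $c=0$, repeat the argument for $\Theta(\cdot,0)$, omitting the variable $c$. □

*Proof of Theorem 2.* Since $u^t\to u^*$, Lemma 5 applies for large $t$. Let $v^t$ be the point of $\mathcal M$ nearest to $u^t$, and let $\delta_t=\|u^t-v^t\|$. As $v^t\ge0$, the subgradient inequality and Lemma 5(a) give

$$\delta_{t+1}^2\le\|u^{t+1}-v^t\|^2\le\delta_t^2-2\gamma\alpha_t\delta_t+G^2\alpha_t^2.$$

If $\delta_t\ge G^2\alpha_t/\gamma$, then $\delta_{t+1}\le\delta_t-\gamma\alpha_t/2$. Otherwise $\delta_{t+1}\le(G^2/\gamma+G)\alpha_t$. By Lemma 1, $\delta_t=O(\alpha_t)$.

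The nearest-point map onto $\mathcal M$ is $C^2$ near $u^*$, and its derivative at $v\in\mathcal M$ is $P_v$. Hence

$$v^{t+1}=v^t+P_{v^t}(u^{t+1}-v^t)+O(\alpha_t^2).$$

The vector $u^t-v^t$ is normal to $\mathcal M$. So is the correction made by the projection in (3), since for large $t$ it vanishes on $\mathcal I(u^*)$. By Lemma 5(b),

$$v^{t+1}=v^t-\alpha_t\nabla_{\mathcal M}\phi(v^t)+O(\alpha_t^2).$$

Since $\nabla_{\mathcal M}\phi(v)=O(\|v-u^*\|)$, Lemma 5(c) gives, for large $t$,

$$\|v^{t+1}-u^*\|\le(1-\lambda\alpha_t/2)\|v^t-u^*\|+O(\alpha_t^2).$$

With $\mu_0=2/\lambda$, Lemma 1 yields $\|u^t-u^*\|=O(t^{-\rho})$. In particular, Lemma 2 applies.

By convexity $h(\tilde x^t)\le\tilde h^t$, so $\|[h(\tilde x^t)]_+\|=O(\varepsilon_t)$. From $\mathcal L(x^s,u^s)\le f^*$ we get $f(x^s)\le f^*-(u^*)^Th(x^s)+G\|u^s-u^*\|$. We also have $\mathcal L(\tilde x^t,u^*)\ge f^*$. Therefore

$$-(u^*)^T\tilde h^t\le f(\tilde x^t)-f^*\le-(u^*)^T\tilde h^t+G\sum_sw_s\|u^s-u^*\|,$$

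and both bounds are $O(\varepsilon_t)$ by Lemma 2.

In case (ii), Lemma 5(d) with $u=u^*$, together with (2), shows that $X^*=\{x^*\}$. Averaging Lemma 5(d) gives $\tilde x^t-x^*=J\tilde h^t+O(\varepsilon_t)=O(\varepsilon_t)$. □

### 3.3. Sharpness, and programs without structure

*Remark 2 (The order $1/t$ is best possible).* For even $t$, both rules satisfy $\tilde x^{t+1}=\tilde x^t+w\,(x^t-\tilde x^t)$ with a weight $w$ of exact order $1/t$. Suppose that $X^*=\{x^*\}$ and that the subproblem solutions stay away from $x^*$. This happens, for example, when they are vertices of a polytope $X$ and $x^*$ is not a vertex. Then $\|\tilde x^t-x^*\|$ is not $o(1/t)$. □

*Remark 3 (The threshold and the exceptional set are needed).* Let $X=[-1,1]$, $h(x)=x$, $0<u^0<1$ and $\alpha_t=\mu/(t+\beta)$ with $\beta>\mu$. Put $z^t=1-u^t$. For $f(x)=x^2/2-x$ we have $x^t=z^t$ and $z^{t+1}=(1-\alpha_t)z^t$. The averages are then at least of order $t^{-\mu}$, while $X^*=\{0\}$. For the semialgebraic objective $f(x)=\frac34|x|^{4/3}-x$ we have $x^t=(z^t)^3$ and $z^{t+1}=z^t-\alpha_t(z^t)^3$. The averages are then of order $(\log t)^{-3/2}$ for every $\mu$. □

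Convex functions are twice differentiable almost everywhere, so one might expect Theorem 2(i) to hold without Assumption 2. It does not. Part (i) below combines Alexandrov's theorem with an argument of the type used in [25]. Part (ii) shows that the resulting exponent is exact.

**Theorem 3 (The exact exponent without structure).** *Consider the family (14) with $c=0$ and the sequence (5). Let $\sigma^*=\min\{\rho,1-\rho/2\}$.*

(i) *For any convex data and almost every feasible $b$, there is a $\mu_0$ such that every run with $\mu_0$-admissible step lengths satisfies $\operatorname{err}(\bar x^t)=O(t^{-\sigma^*})$.*

(ii) *There are a convex compact set $X\subset\mathbb R^3$, a linear $f^0$ and a linear $h^0:\mathbb R^3\to\mathbb R^2$ such that the following holds for almost every $b\in(-\frac12,\frac12)^2$. In every run of (3)–(4) in which each $x^t$ is an extreme point of $X(u^t)$, the estimate $\operatorname{err}(\bar x^t)=O(t^{-\sigma})$ fails for every $\sigma>\sigma^*$.*

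*Proof.* (i) The optimal value $F(b)$ is convex in $b$. By Alexandrov's theorem [12, Section 6.4], it has a second-order expansion at almost every feasible $b$. At such a point, $u^*=-\nabla F(b)$ is the unique dual solution, and $F(b+d)\le f^*-(u^*)^Td+K\|d\|^2$ for small $d$ and some $K>0$. Weak duality gives $\theta(u)-u^Td\le F(b+d)$ for $u\ge0$. Choosing $d=(u^*-u)/(2K)$ yields $\phi(u)\ge\|u-u^*\|^2/(4K)$ near $u^*$.

By (3),

$$\|u^{s+1}-u^*\|^2\le\|u^s-u^*\|^2-2\alpha_s\big(\phi(u^s)+\mathcal L(x^s,u^*)-f^*\big)+G^2\alpha_s^2.\tag{17}$$

Since $\mathcal L(x^s,u^*)\ge f^*$, Lemma 1 gives $\|u^s-u^*\|^2=O(s^{-\rho})$ with $\mu_0=2K$. Summing (17) over the indices in (5) then gives

$$\sum_sw_s\big(\mathcal L(x^s,u^*)-f^*\big)=O(t^{-\rho}).$$

The telescoping in Lemma 2 shows that $[\tilde h^t]_+$ and the components $\tilde h^t_i$, $i\in\mathcal I(u^*)$, are $O(t^{\rho-1}\,t^{-\rho/2})$. The result follows from $h(\bar x^t)\le\tilde h^t$ and

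$$0\le f(\bar x^t)-f^*+(u^*)^T\tilde h^t\le\sum_sw_s\big(\mathcal L(x^s,u^*)-f^*\big).$$

(ii) *The program.* For $j\ge1$ let $r_j=2^{-2^j}$, so that $r_{j+1}=r_j^2$. For $z\in\mathbb R^2$ put

$$\Psi_j(z)=z_2^2+(1+2^{-j})|z_1|-r_j^2\big(2+\sin(z_2/r_j)\big),\qquad\Psi=\sup_j\Psi_j.$$

Each $\Psi_j$ is convex. We have $\Psi(z)\ge z_2^2+|z_1|$, with equality exactly when $z_1=0$. Near a point with $z_1\ne0$, $\Psi$ is the maximum of finitely many of the $\Psi_j$, and these are smooth there. Write $\xi=(x_1,x_2)$ and define

$$X=\Big\{x\ \Big|\ \|\xi\|_\infty\le3,\ \max_{\|z\|_\infty\le1}\big(z^T\xi-\Psi(z)\big)\le x_3\le6\Big\},$$

$$f^0(x)=x_3-x_1-x_2,\qquad h^0(x)=\xi.$$

Put $z=(1,1)-u$. If $\|z\|_\infty<1$, then $\partial\Psi(z)\subset[-3,3]^2$. Conjugate duality shows that $\theta(u)=-\Psi(z)-u^Tb$, and that $X(u)$ consists of the points with $\xi\in\partial\Psi(z)$ and $x_3=z^T\xi-\Psi(z)$. The unique dual solution thus corresponds to $z^*=(0,b_2/2)$, and $u^*>0$. For large $s$,

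$$z^{s+1}=z^s-\alpha_s(\xi^s-b),\qquad\xi^s\in\partial\Psi(z^s).$$

*The active pieces.* If $z_1^s\ne0$, then $\xi_1^s$ has the sign of $z_1^s$ and modulus in $[1,3/2]$. If $z_1^s=0$, then $\partial\Psi(z^s)$ is a segment containing $[-1,1]\times\{2z_2^s\}$, so its extreme points satisfy the same bounds on the modulus. Each step therefore changes $z_1$ by between $\alpha_s/2$ and $2\alpha_s$, and it is directed towards zero when $z_1^s\neq0$. Lemma 1 gives $z_1^s=O(\alpha_s)$. Also, one of $|z_1^s|$ and $|z_1^{s+1}|$ is at least $\alpha_s/4$.

Fix $\delta\in(0,1)$ and let $t=t_j=\lceil r_j^{-(2-\delta)/\rho}\rceil$, with $j$ large. For the indices $s$ in (5), $\alpha_s$ has exact order $r_j^{2-\delta}$. Hence $|z_1^s|<r_j=r_{j-1}^2$, and no $\Psi_i$ with $i<j$ is active at $z^s$. For $i>j$ we have

$$\Psi_j(z)-\Psi_i(z)\ge2^{-j-1}|z_1|-3r_j^2.$$

So at one of any two consecutive iterates, $\Psi_j$ is the only active piece. These iterates have total weight at least $w_0>0$ in (5), with $w_0$ independent of $j$.

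*The bound $\sigma\le\rho$.* At each of these iterates,

$$\mathcal L(x^s,u^*)-f^*=\Psi(z^*)-\Psi_j(z^s)-\nabla\Psi_j(z^s)^T(z^*-z^s)\ge\Psi(z^*)-\Psi_j(z^*)\ge r_j^2.$$

At the other iterates the left-hand side is nonnegative. Since $\mathcal L$ is affine in $x$, we get $\mathcal L(\bar x^t,u^*)-f^*\ge w_0r_j^2$. Thus $\operatorname{err}(\bar x^t)$ is at least of order $t^{-2\rho/(2-\delta)}$ along $t=t_j$. As $\delta$ is arbitrary, every $\sigma>\rho$ is excluded.

*The bound $\sigma\le1-\rho/2$.* Suppose that $\operatorname{err}(\bar x^t)=O(t^{-\sigma})$ with $\sigma>1-\rho/2$. Since $u^*>0$ and $\mathcal L(\bar x^t,u^*)\ge f^*$, we have $h(\bar x^t)=O(t^{-\sigma})$. For large $t$,

$$z^t-z^{2t}=h(\bar x^{2t})\sum_{s=t}^{2t-1}\alpha_s.$$

Summing over $t,2t,4t,\dots$ gives $\|z^t-z^*\|=O(t^{1-\rho-\sigma})$.

Choose $\delta$ so small that $\rho+\sigma-1>\rho/(2-\delta)$. For $t=t_j$ and the indices $s$ in (5), both $\|z^s-z^*\|$ and $h(\bar x^t)$ are then $o(r_j)$. Let $\omega_s\in[0,1]$ be the weight of $\nabla\Psi_j(z^s)$ in $\xi^s$, with $\omega_s=0$ if $z_1^s=0$. Then

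$$\xi_2^s-b_2=2(z_2^s-z_2^*)-\omega_sr_j\cos(z_2^s/r_j)+O(r_{j+1})=-\omega_sr_j\cos(z_2^*/r_j)+o(r_j).$$

The weighted mean of the $\omega_s$ is at least $w_0$. Averaging therefore shows that $\cos(b_2/(2r_j))\to0$ as $j\to\infty$.

The set $B$ of all $b_2\in(-\frac12,\frac12)$ with this property is null. Indeed, $\int_B\cos^2(b_2/(2r_j))\,db_2$ tends to zero by dominated convergence, and to half the measure of $B$ by the Riemann–Lebesgue lemma. □

## 4. Application to traffic equilibrium assignment under road pricing

We apply Theorem 1 to the model of [16, Section 4]. Its route flows and equilibrium tolls need not be unique, and a shortest route may carry no flow. A result that allows degeneracy is therefore needed.

### 4.1. The model and the algorithm

Let $H$ be the polytope of route flows that meet the demands, and let $y=D\xi$ be the arc flows produced by $\xi\in H$. Arc $a$ has a continuous, strictly increasing travel time $c_a$, with $c_a(0)>0$. A toll $\tau_a\ge0$ is charged above the flow $\varphi_a\ge0$. The equilibria minimize $Z(D\xi)$ over $H$, where

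$$Z(y)=\sum_aZ_a(y_a),\qquad Z_a(y_a)=\int_0^{y_a}c_a(s)\,ds+\tau_a[y_a-\varphi_a]_+.$$

The optimal arc flow $y^*$ is unique. Let $H^*$ be the set of optimal route flows.

Fix a number $B$ larger than the total demand, and consider

$$\min\Big\{\sum_a\big(c_a(0)(y_a-v_a)+Z_a(v_a)\big)\ \Big|\ y-v\le0,\ \ y=D\xi,\ \xi\in H,\ 0\le v_a\le B\Big\}.\tag{18}$$

The objective is strictly increasing in each $v_a$, so $v=y=y^*$ at an optimum. We relax the constraints $y-v\le0$. The subproblem splits into shortest route problems with arc prices $c_a(0)+u_a$, and one scalar problem per arc. Apart from the redundant bound $B$, the scheme (3) is the algorithm of [16, Section 4.3]. Its estimate of the toll on arc $a$ is $c_a(0)+u_a^t-c_a(v_a^t)$.

### 4.2. Rates for flows, tolls and upper bounds

**Corollary 1 (Rates in traffic assignment).** *Suppose that each $c_a$ has a finite, positive derivative at $y_a^*$ (one-sided if $y_a^*=0$). There is a $\mu_0$ such that the following hold under (4) with $\rho=1$ and $\mu>\mu_0$. Let $\bar\xi^t\in H$ be the averages (5) of the shortest route flows, and let $\bar y^t=D\bar\xi^t$.*

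(i) *The quantities $\operatorname{dist}(\bar\xi^t,H^*)$, $\|\bar y^t-y^*\|$ and $Z(\bar y^t)-\theta(u^t)$ are $O(1/t)$. The toll estimates converge at the rate $O(1/t)$.*

(ii) *If $y_a^*\ne\varphi_a$ whenever $\tau_a>0$, then $Z(\bar y^t)-Z(y^*)=O(1/t^2)$.*

*Proof.* The program (18) satisfies Assumption 1 with $E(\xi,v)=v$ and $\psi(v)=\sum_a\int_0^{v_a}c_a(s)\,ds$. Condition (7) follows from the strict monotonicity of $c_a$ and the assumption on its derivative. Lemma 3(c) and Theorem 1 give $v^t-y^*=O(1/t)$. Part (i) now follows from Theorem 1 and the Lipschitz continuity of $Z$ and $\theta$.

For (ii), let $\pi_a=c_a(0)+u_a^\infty$. By (2), $y_a^*$ minimizes $Z_a(v_a)-\pi_av_a$ over $[0,B]$. If $y_a^*>0$, this gives $\pi_a=Z_a'(y_a^*)$. If $y_a^*=0$, the same holds because $c_a(0)\le\pi_a\le Z_a'(0)=c_a(0)$. Therefore

$$Z(\bar y^t)-Z(y^*)=\pi^T(\bar y^t-y^*)+O(\|\bar y^t-y^*\|^2).$$

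For large $s$, every route that is shortest in iteration $s$ is also shortest for the prices $\pi$. So are the routes used at equilibrium. Because the averaging is delayed, the linear term vanishes for large $t$. □

For the quartic travel times used in [16], the hypothesis of the corollary means that every arc carries flow at equilibrium. Part (ii) then covers all untolled networks. It does not cover the tolled instance in [16], where at least one arc is at its breakpoint.

## 5. Conclusions and further research

With sufficiently long harmonic steps, and a delayed start or increasing weights, averaging recovers a primal solution with an error of order $1/t$. This holds for all programs that satisfy Assumption 1 and for almost all perturbations of tame programs. The order is best possible for these averages. Convexity alone does not give it: for arbitrary data and typical right-hand sides, delayed averages guarantee only the exponent $1/2$ with harmonic steps, and at best $2/3$ with the steps (4).

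Several questions remain. The constant in Proposition 1 grows geometrically with the number of relaxed constraints, and useful bounds for network matrices would be valuable. The threshold $\mu_0$ is not known in advance; taking $\rho<1$ avoids it at a small loss in the exponent, and an adaptive rule might avoid the loss as well. Finally, we have not determined the rates at the exceptional right-hand sides of tame programs, such as semidefinite programs without strict complementarity.
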